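# Hidden Risk Allocation in the Fixed Points of the Set Squeezing Procedure

Claude

*Autonomous unpublished manuscript*

***Abstract*—The points at which the set squeezing procedure stops are studied for chance-constrained programs with $d$ real variables, a convex objective, and a quadratically perturbed constraint that is convex for each realization. In smooth definite problems, every boundary point near a nondegenerate optimum is a fixed point, so the question is how good the fixed points are as a population. For sampled problems that are feasible, nondegenerate and fully supported, it is proved that the fixed points violating $k$ samples, which are the local minima, can be indexed by the splittings $k=\kappa_1+\cdots+\kappa_d$ so that the cost decreases in every $\kappa_l$. Every such cost pattern occurs. Consequently, at least a fraction $(1-j/k)^{d-1}$ of the local minima are as good as the global optimum with $j$ violations. The structure extends to continuous distributions. In particular, for feasible, bounded and nondegenerate scenario programs, even without full support, the solution costs no more than any design with $\alpha$ times its outage, with probability at least $(1-\alpha)^{d-1}$. This bound is sharp.**

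***Index Terms*—Chance-constrained programming, set squeezing, local minima, scenario approach, risk allocation.**

## I. Introduction

A chance constraint allows a design to fail with probability $p$, and leaves the designer to decide on which realizations it fails. Once these are fixed, a robust optimization problem remains. The set squeezing procedure of He and Wu [1] alternates between the two tasks: it keeps the realizations of total probability $1-p$ that are best served by the current design, and then redesigns against them. A closely related reconstruction of uncertainty sets appears in [2].

The guarantee given in [1] is that, under a continuity condition, the limit is a local optimum or lies on the boundary of the feasible set. The second alternative carries no information on cost. We call a boundary fixed point a *trap*. Such points arise in three ways.

1) They are the designs at which set squeezing stops with the outage target met exactly.
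2) For an empirical distribution, they are local minima of the sample average approximation. Such artificial minima are observed in [3], and local minimizers are characterized through scenario subproblems in [4].
3) Every solution of a scenario program [5] is a trap for the target equal to its own outage.

Much is known about the number and the outage of these points. A nondegenerate problem is *fully supported* if its solutions rest on exactly $d$ samples. In that case there are $\binom{k+d-1}{d-1}$ traps violating $k$ samples [6], [7], and the outage of a scenario solution has a Beta law [5]. A continuous analogue of the count is developed in [8]. Less is known about cost. The feasibility theorem of [9] covers general rules for discarding samples, but its optimality theorem requires the best rule. The performance bounds of [10] involve problem-dependent regularity constants. Spurious empirical minima are counted for other nonsmooth problems in [11]. To our knowledge, none of this work gives a distribution-free guarantee on the cost of a typical local minimum.

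In this paper, the possible costs of the traps of feasible, nondegenerate and fully supported sampled problems are characterized completely. The traps behave as if the $k$ violations were allocated among $d$ separate constraints, although the problem has a single constraint and no visible separable structure. This gives the exact worst-case fraction of good local minima. It also gives a representation of the joint law of outage and cost in the scenario approach, which contains the Beta law of [5] as a marginal.

The algebraic tools are classical. The rewriting argument below follows Kind and Kleinschmidt [12], and its counting consequence for one cost threshold can also be extracted from Stanley's theorem on shellable complexes [13]. Kalai used related methods for intersection patterns of convex sets [14]. The contribution here is to recognize the squeezing step as such a rewriting rule, and to derive the ordering of traps, its converse, and its probabilistic consequences.

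Section II shows that traps surround an optimum. Sections III and IV establish the hidden allocation for sampled and continuous uncertainty, respectively. Examples are given in Section V, and Section VI concludes.

*Notation:* We write $[N]=\{1,\dots,N\}$, and $|\mathbf u|$ for the sum of the entries of $\mathbf u\ge\mathbf 0$. Vector inequalities hold in every coordinate. The random vector $\boldsymbol\sigma$ is uniform on $\{\mathbf u\in\mathbb R_+^d:|\mathbf u|=1\}$. Complex variables are split into real and imaginary parts. As usual in scenario theory, solution maps are taken to be measurable.

## II. Fixed Points of the Set Squeezing Procedure

Consider

$$\min_{\mathbf w\in\mathcal W}\ h(\mathbf w)\quad\text{s.t.}\quad \pi(\mathbf w)\triangleq\Pr\{g(\mathbf w,\mathbf x)>0\}\le p. \tag{1}$$

Here $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and $h:\mathbb R^d\to\mathbb R$ is convex. The constraint function is $g(\mathbf w,\mathbf x)=\mathbf x_e^T\mathbf A(\mathbf w)\mathbf x_e$, where $\mathbf x_e=[\mathbf x^T,1]^T$ and $\mathbf A(\mathbf w)$ is symmetric and continuous in $\mathbf w$. Throughout, $\{\mathbf w\in\mathcal W:g(\mathbf w,\mathbf x)\le0\}$ is convex for every $\mathbf x$. The optimal value of (1) is denoted by $h^\star(p)$.

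### A. Traps

The procedure of [1] repeats two steps.

- ***P-step***: Find $q(\mathbf w_i)$ with $\Pr\{g(\mathbf w_i,\mathbf x)\le q(\mathbf w_i)\}=1-p$.
- ***O-step***: Obtain $\mathbf w_{i+1}$ by minimizing $h$ over $\mathcal W$ subject to $g(\cdot,\mathbf x)\le0$ for all $\mathbf x$ in the support with $g(\mathbf w_i,\mathbf x)\le q(\mathbf w_i)$.

*Definition 1:* A point $\mathbf w$ is a *trap of level $p$* if $\pi(\mathbf w)=p$ and $\mathbf w$ solves its own O-step with $q=0$.

*Property 1:* If $\mathbf w$ minimizes $h$ subject to finitely many constraints $g(\cdot,\mathbf x_i)\le0$, with all $\mathbf x_i$ in the support, then $\mathbf w$ is a trap of level $\pi(\mathbf w)$.

*Proof:* The O-step includes these constraints, and $\mathbf w$ is feasible for it. ∎

### B. Traps Around an Optimum

Let $d\ge2$, let $\mathbf x$ have a smooth positive density, and let $\mathbf w^\star\in\operatorname{int}(\mathcal W)$. Suppose that $h$ and $\mathbf A$ are $C^2$ near $\mathbf w^\star$, and that the quadratic part of $g(\mathbf w^\star,\cdot)$ is positive definite. Then $q$ is $C^2$ near $\mathbf w^\star$. Call $\mathbf w^\star$ a *nondegenerate optimum* if:

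- $q(\mathbf w^\star)=0$ and $\nabla h(\mathbf w^\star)=-\lambda\nabla q(\mathbf w^\star)\ne\mathbf0$ for some $\lambda>0$;
- $\mathbf Q=\nabla^2(h+\lambda q)(\mathbf w^\star)$ is positive definite on $\nabla q(\mathbf w^\star)^\perp$;
- the vectors $\nabla_{\mathbf w}g(\mathbf w^\star,\mathbf x)$ with $g(\mathbf w^\star,\mathbf x)=0$ span $\mathbb R^d$.

Write $\Delta(\mathbf w)=h(\mathbf w)-h(\mathbf w^\star)$ for the optimality gap.

*Theorem 1:* In some neighborhood of a nondegenerate optimum, every point of outage $p$ is a trap. From any feasible $\mathbf w_0$ in this neighborhood, the iterates converge to a point $\mathbf w_\infty$ satisfying, as $\mathbf w_0\to\mathbf w^\star$,

$$\|\mathbf w_\infty-\mathbf w_0\|=O(\Delta(\mathbf w_0)),\qquad h(\mathbf w_0)-h(\mathbf w_\infty)=\lambda|q(\mathbf w_0)|+o(\Delta(\mathbf w_0)).$$

If $\mathbf w_0$ is uniform on the feasible points of the neighborhood with $\Delta\le\epsilon$, the fraction of the gap removed by the whole run converges in law to $\mathrm{Beta}(1,(d-1)/2)$ as $\epsilon\to0$.

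*Proof:* See Appendix A. ∎

Thus the procedure uses up the initial slack but barely moves along the boundary. On average it removes only $2/(d+1)$ of a small gap.

We do not use the continuity statement in [1, Theorem 3], which can fail without definiteness. For $g=(x_1+wx_2)^2-1$, standard Gaussian $\mathbf x$ and $w_0=0$, the squeezed set is a strip, on which $\sup g(w,\cdot)=\infty$ for all $w\neq0$.

## III. Hidden Risk Allocation Under Sampled Uncertainty

For the empirical distribution of $\mathbf x_1,\dots,\mathbf x_N$, problem (1) becomes

$$h_k\triangleq\min_{\mathbf w\in\mathcal W}\ h(\mathbf w)\quad\text{s.t.}\quad\#\{i:g(\mathbf w,\mathbf x_i)>0\}\le k. \tag{2}$$

Levels are now counted in samples. A trap of level $k$ violates exactly $k$ samples and minimizes $h$ subject to the others. Everything in this section is deterministic.

### A. Bases, Frames and Levels

For $I\subseteq[N]$, consider minimizing $h$ over $\mathcal W$ subject to the samples in $I$. Call $I$ *bounded* if the optimal value is finite. A *basis* of a bounded $I$ is a minimal subset with the same optimal value.

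*Definition 2:* The sample is *regular* if $[N]$ is feasible and every bounded $I$ has a unique minimizer $\mathbf w(I)$ and a unique basis $B(I)$. An integer $k\le N-d$ is *admissible* if every $I$ with $|I|\ge N-k$ is bounded. The problem is *fully supported* if $|B(I)|=d$ for all these $I$.

In the rest of this section, the sample is regular and $k$ is admissible. We always have $|B(I)|\le d$. This follows from Helly's theorem, applied to the constraint sets together with $\{\mathbf w\in\mathcal W:h(\mathbf w)<h(\mathbf w(I))\}$.

*Property 2:* Under full support, the local minimizers of (2) are exactly the traps of level $k$.

*Proof:* Near a trap of level $k$, its $k$ violated samples remain violated. Feasible points there must satisfy all the other samples, so the trap is a local minimizer.

Conversely, let $I$ be the set of samples satisfied by a local minimizer $\mathbf w$. Convexity gives $\mathbf w=\mathbf w(I)$. If $|I|>N-k$, deleting an element of $B(I)$ gives a convex feasible subset of (2) that contains $\mathbf w$ and has a smaller optimal value. This contradicts local optimality. ∎

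To cover problems without full support, bases are padded to size $d$, as in the regularizations of [5], [15]. Give the samples distinct real *priorities*. A *frame* is a bounded set $E$ with $|E|=d$. Its *padding* is $E\setminus B(E)$, and its *cost* is $h(\mathbf w(E))$.

A sample $i\notin E$ *conflicts* with $E$ if $g(\mathbf w(E),\mathbf x_i)>0$, or if its priority exceeds that of some padding element. Let $Z(E)$ be the set of conflicting samples, and call $|Z(E)|$ the *level* of $E$. For bounded $I$ with $|I|\ge d$, let $E(I)$ consist of $B(I)$ and the $d-|B(I)|$ other elements of $I$ with the highest priorities.

*Property 3:* $E(I)$ is the unique frame $E$ with $E\subseteq I$ and $I\cap Z(E)=\varnothing$.

*Proof:* Since $B(I)\subseteq E(I)\subseteq I$, the set $E(I)$ has the same minimizer and basis as $I$. By construction, no element of $I$ conflicts with it.

Conversely, let $E$ be such a frame. Then $\mathbf w(E)$ is feasible for $I$, so $\mathbf w(E)=\mathbf w(I)$ and $B(E)=B(I)$. The absence of conflicts forces the padding to have the highest priorities in $I\setminus B(I)$. ∎

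The following count is known [6], [7]; its short proof is included for completeness.

*Lemma 1:* For $m\le k$, there are $n_m=\binom{m+d-1}{d-1}$ frames of level $m$.

*Proof:* Classify the sets $I$ of size $N-m$ by $E(I)$. Property 3 gives $\binom Nm=\sum_{i\le m}n_i\binom{N-d-i}{m-i}$. This triangular system has a unique solution, and the stated numbers solve it by Vandermonde's identity. ∎

### B. Squeezing as a Rewriting Rule

Let $\rho(E)$ be the pair consisting of the cost of $E$ and the sum of its padding priorities. Pairs are compared lexicographically.

*Lemma 2:* If $|I|>N-k$ and $b\in E(I)$, then $\rho(E(I\setminus\{b\}))<\rho(E(I))$.

*Proof:* If $b\in B(I)$, then $I\setminus\{b\}$ does not contain the unique basis of $I$, so its optimal value is strictly smaller. Otherwise the minimizer and basis are unchanged, and $b$ is replaced in the padding by a sample of lower priority. ∎

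Now encode each set of discarded samples by a polynomial in auxiliary variables $y_1,\dots,y_d$:

$$f_J=\prod_{i\in J}\ell_i,\qquad \ell_i=\sum_{l=1}^d i^{\,l-1}y_l .$$

Any $d$ of the $\ell_i$ form a basis of the linear forms, because their coefficients form a Vandermonde matrix.

*Lemma 3:*

(a) If $|J|=m\le k$, then $f_J$ is a linear combination of the $f_{Z(E')}$ over frames $E'$ of level $m$ with $\rho(E')\le\rho(E([N]\setminus J))$.

(b) If $E$ has level $m<k$, then each $y_lf_{Z(E)}$ is a linear combination of the $f_{Z(E')}$ over frames $E'$ of level $m+1$ with $\rho(E')<\rho(E)$.

*Proof:* For (a), put $I=[N]\setminus J$ and $E=E(I)$, and use induction on $\rho(E)$, which takes finitely many values. Property 3 gives $Z(E)\subseteq J$. If equality holds, there is nothing to prove. Otherwise choose $i\in J\setminus Z(E)$ and write $\ell_i=\sum_{b\in E}\gamma_b\ell_b$. Then

$$f_J=\sum_{b\in E}\gamma_b\,f_{(J\setminus\{i\})\cup\{b\}}. \tag{3}$$

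By Property 3, $E(I\cup\{i\})=E$. By Lemma 2, every set $(I\cup\{i\})\setminus\{b\}$ has a frame with smaller $\rho$. The induction hypothesis therefore applies to every term of (3).

For (b), expand $y_l$ in the forms $\ell_b$, $b\in E$. This expresses $y_lf_{Z(E)}$ through the products $f_{Z(E)\cup\{b\}}$. Since $E([N]\setminus Z(E))=E$, Lemma 2 and part (a) give the claim. ∎

Under full support, each term of (3) readmits a discarded sample that has become satisfied and discards an active one. This is a squeezing step on a single sample, and the terms that cannot be rewritten are the traps.

### C. The Allocation Theorem and Its Converse

*Theorem 2:* For a regular sample and admissible $k$, there is a bijection $\boldsymbol\kappa\mapsto E_{\boldsymbol\kappa}$ from $\{\boldsymbol\kappa\in\mathbb Z_+^d:|\boldsymbol\kappa|\le k\}$ onto the frames of level at most $k$ such that:

1) $E_{\boldsymbol\kappa}$ has level $|\boldsymbol\kappa|$;
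2) its cost $c(\boldsymbol\kappa)$ is nonincreasing in every coordinate;
3) $h_j=\min_{|\boldsymbol\kappa|=j}c(\boldsymbol\kappa)$ for every $j\le k$.

Under full support, the points $\mathbf w(E_{\boldsymbol\kappa})$ with $|\boldsymbol\kappa|=m$ list the traps of level $m$ without repetition, and $c$ is strictly decreasing in every coordinate.

*Proof:* The frame of level zero has $f_{Z(E)}=1$. By Lemma 3(b) and induction, the products $f_{Z(E)}$ of level $m$ span all homogeneous polynomials of degree $m$. That space has dimension $\binom{m+d-1}{d-1}$, so by Lemma 1 these products are a basis.

List the frames of level $m$ by increasing $\rho$, breaking ties arbitrarily. Let $V_E$ be the span of the products up to and including that of $E$. Order monomials lexicographically. By Gaussian elimination, the nonzero elements of an $r$-dimensional space of polynomials have exactly $r$ distinct leading monomials. Hence each frame $E$ adds exactly one new leading monomial $\mathbf y^{\boldsymbol\kappa}$, and we set $E_{\boldsymbol\kappa}=E$. This is a bijection satisfying 1).

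Let $m<k$, and take $f\in V_{E_{\boldsymbol\kappa}}$ with leading monomial $\mathbf y^{\boldsymbol\kappa}$. Then $y_lf$ has leading monomial $\mathbf y^{\boldsymbol\kappa+\mathbf e_l}$, where $\mathbf e_l$ is the $l$th unit vector. By Lemma 3(b), $y_lf$ is spanned by the products of level $m+1$ whose frames have $\rho<\rho(E_{\boldsymbol\kappa})$. These frames form an initial segment of their list, so one of them added the monomial $\mathbf y^{\boldsymbol\kappa+\mathbf e_l}$. Therefore

$$\rho(E_{\boldsymbol\kappa+\mathbf e_l})<\rho(E_{\boldsymbol\kappa}), \tag{4}$$

which proves 2).

The minimizer of a frame of level $j$ violates at most $j$ samples. Conversely, suppose $\mathbf w$ violates at most $j$ samples, and let $I$ be the set it satisfies. Then $E(I)$ has level at most $j$ and cost at most $h(\mathbf w)$. Together with 2), this proves 3).

Under full support, frames of level at most $k$ have no padding, so (4) is a strict inequality between costs. Moreover, $Z(E)$ is the set violated by $\mathbf w(E)$. The inverse of $E\mapsto\mathbf w(E)$ sends a trap to the basis of the samples it satisfies. ∎

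In other words, $\kappa_l$ acts as a violation budget for the $l$th of $d$ hidden constraints, and enlarging any budget lowers the cost. One good allocation therefore produces many others.

*Corollary 1:* Under the hypotheses of Theorem 2, let $0\le j\le k$ and $k\ge1$. The fraction of level-$k$ frames with cost at most $h_j$ is at least

$$\binom{k-j+d-1}{d-1}\Big/\binom{k+d-1}{d-1}\ \ge\ \Big(1-\frac jk\Big)^{d-1}. \tag{5}$$

Under full support, (5) bounds the fraction of local minimizers of (2) with cost at most $h_j$.

*Proof:* Choose $\boldsymbol\kappa^\circ$ with $|\boldsymbol\kappa^\circ|=j$ and $c(\boldsymbol\kappa^\circ)=h_j$. Count the $\boldsymbol\kappa\ge\boldsymbol\kappa^\circ$ with $|\boldsymbol\kappa|=k$, and use Property 2 for the last claim. ∎

For instance, under full support and for $d\ge2$, at least half of the local minima are as good as the global optimum with $\lfloor k/(2d-2)\rfloor$ violations. A cumulative bound over levels up to $k$ would follow by deleting $j$ samples and recounting. The algebra is used to reach the exact level $k$, where the local minima lie.

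Corollary 1 also supplies an initialization, with or without full support. Draw a uniform $M$-subset $I$, where $d\le M\le N-k$, and accept it if it is bounded and $E(I)$ has level $k$. By Property 3, each such frame arises from $\binom{N-k-d}{M-d}$ subsets, so the accepted frame is uniform. Its minimizer is feasible for (2), and set squeezing from it inherits guarantee (5).

Theorem 2 is the only restriction on the costs.

*Theorem 3:* Let $c$ be any real function on $\{\boldsymbol\kappa\in\mathbb Z_+^d:|\boldsymbol\kappa|\le k\}$, $k\ge1$, that is strictly decreasing in every coordinate. There is a regular, fully supported problem (2) whose traps of level $m\le k$ have exactly the costs $c(\boldsymbol\kappa)$, $|\boldsymbol\kappa|=m$.

*Proof:* Choose $\eta>0$ such that $\eta d\le c(\boldsymbol\kappa')-c(\boldsymbol\kappa)$ whenever $\boldsymbol\kappa'\le\boldsymbol\kappa$ and $\boldsymbol\kappa'\ne\boldsymbol\kappa$. Choose $L>d+(\max c-\min c)/\eta$. On $\mathcal W=\mathbb R^d$, take the constraints $w_l\ge-L^i$ for $l\in[d]$ and $0\le i\le k$. They are samples of $g=b-\mathbf a^T\mathbf w$ with $\mathbf x=(\mathbf a,b)$. Define

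$$h(\mathbf w)=\max_{\boldsymbol\kappa}\Big\{c(\boldsymbol\kappa)+\eta\sum_{l=1}^d\big(1+w_lL^{-\kappa_l}\big)\Big\}.$$

This function is convex and strictly increasing in every coordinate. A set of samples is bounded exactly when it constrains every coordinate, and its basis is then the tightest constraint on each. So the problem is regular and fully supported, and its traps are $\mathbf w^{\boldsymbol\kappa}=(-L^{\kappa_l})_l$, of level $|\boldsymbol\kappa|$.

At $\mathbf w^{\boldsymbol\kappa'}$, the term indexed by $\boldsymbol\kappa'$ equals $c(\boldsymbol\kappa')$. Consider a term indexed by $\boldsymbol\kappa\neq\boldsymbol\kappa'$. If $\kappa'_l>\kappa_l$ for some $l$, it is at most $c(\boldsymbol\kappa)+\eta(d-L)\le c(\boldsymbol\kappa')$. Otherwise $\boldsymbol\kappa'\le\boldsymbol\kappa$, and it is at most $c(\boldsymbol\kappa)+\eta d\le c(\boldsymbol\kappa')$. Hence $h(\mathbf w^{\boldsymbol\kappa'})=c(\boldsymbol\kappa')$. ∎

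Taking $c(\boldsymbol\kappa)=-\kappa_1-(\kappa_2+\cdots+\kappa_d)/(k+1)$ gives $h_j=-j$, with $c(\boldsymbol\kappa)\le h_j$ exactly when $\kappa_1\ge j$. The binomial ratio in (5) is therefore attained for all $j$ simultaneously.

## IV. Hidden Risk Allocation Under Continuous Uncertainty

Now let the samples be independent copies of $\mathbf x$, with independent uniform priorities.

*Assumption 1:* $\Pr\{g(\mathbf w,\mathbf x)=0\}=0$ for every $\mathbf w\in\mathcal W$. Almost surely, every finite set of samples is feasible, and every bounded set has a unique minimizer.

*Assumption 2:* There is $p_0\in(0,1]$ such that, for each $p<p_0$, the integer $\lfloor pN\rfloor$ is almost surely admissible for all large $N$.

If every nonempty set of samples is bounded, one can take $p_0=1$.

*Property 4:* Under Assumption 1, the sample is almost surely regular.

*Proof:* This is a standard argument [16]. If $B$ and $B'$ are different bases of one set, some $i\in B\setminus B'$ exists. Basis constraints are active, so $g(\mathbf w(B'),\mathbf x_i)=0$. Since $\mathbf x_i$ is independent of $\mathbf w(B')$, this has probability zero. ∎

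For a frame $E$, let $\nu(E)$ be the probability that a fresh sample conflicts with it. For $M\ge d$ and bounded $[M]$, let $\hat{\mathbf w}_M=\mathbf w([M])$ be the scenario solution, and put $\nu_M=\nu(E([M]))$. Then $\pi(\hat{\mathbf w}_M)\le\nu_M$.

We call the distribution *fully supported* if, almost surely, every bounded set of at least $d$ samples has a basis of size $d$. In that case $\pi(\hat{\mathbf w}_M)=\nu_M$.

*Theorem 4:* Under Assumptions 1 and 2, there is a real function $\varphi$ on $\mathcal U=\{\mathbf u>\mathbf0:|\mathbf u|<p_0\}$, nonincreasing in every coordinate, with the following properties.

(a) For every $M\ge d$ and Borel $\psi\ge0$,

$$\mathbb E\big[\psi(\nu_M,h(\hat{\mathbf w}_M));\,[M]\text{ bounded},\,\nu_M<p_0\big]=\frac{M!}{(M-d)!}\int_{\mathcal U}\psi(|\mathbf u|,\varphi(\mathbf u))(1-|\mathbf u|)^{M-d}d\mathbf u. \tag{6}$$

(b) For every $\mathbf w\in\mathcal W$ with $\pi(\mathbf w)<p_0$, there is $\mathbf u^\circ\ge\mathbf0$ with $|\mathbf u^\circ|=\pi(\mathbf w)$ such that $\varphi(\mathbf u)\le h(\mathbf w)$ for all $\mathbf u\in\mathcal U$ with $\mathbf u>\mathbf u^\circ$.

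*Proof:* See Appendix B. ∎

The weight in (6) is the density of the first $d$ spacings of $M$ uniform points. Thus a scenario program acts as if it drew $d$ risk budgets at random and paid a monotone price for them. Given $\nu_M=p$, its cost has the law of $\varphi(p\boldsymbol\sigma)$, whatever the value of $M$. Under full support, Property 1 identifies this as the cost of a random trap of level $p$.

*Corollary 2:* Under Assumptions 1 and 2, for $0<p'<p<p_0$,

$$\Pr\{\varphi(p\boldsymbol\sigma)\le h^\star(p')\}\ge(1-p'/p)^{d-1}. \tag{7}$$

If $p_0=1$, then for every $M\ge d$ and $0<\alpha<1$,

$$\Pr\big\{h(\hat{\mathbf w}_M)\le h^\star\big(\alpha\,\pi(\hat{\mathbf w}_M)\big)\big\}\ge(1-\alpha)^{d-1}. \tag{8}$$

*Proof:* For $\mathbf w$ with $\pi(\mathbf w)\le p'$, Theorem 4(b) gives

$$\Pr\{\varphi(p\boldsymbol\sigma)\le h(\mathbf w)\}\ge\Pr\{p\boldsymbol\sigma>\mathbf u^\circ\}=(1-\pi(\mathbf w)/p)^{d-1}.$$

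Letting $h(\mathbf w)$ decrease to $h^\star(p')$ proves (7).

If $p_0=1$, the measure in (6) has total mass one. Condition on $\nu_M=p$, apply (7) with $p'=\alpha p$, and use $h^\star(\alpha\pi(\hat{\mathbf w}_M))\ge h^\star(\alpha\nu_M)$. ∎

The same law describes the local minima of large sampled problems.

*Theorem 5:* Suppose Assumptions 1 and 2 hold and the distribution is fully supported. For all but countably many $p\in(0,p_0)$, almost surely, the cost of a uniformly chosen local minimizer of (2) with $k=\lfloor pN\rfloor$ converges in law to $\varphi(p\boldsymbol\sigma)$.

*Proof:* Fix a rational $t$, and let $n_m(t)$ count the frames of level $m$ with cost at most $t$. Put

$$\lambda_t(s)=\frac{s^{d-1}}{(d-1)!}\Pr\{\varphi(s\boldsymbol\sigma)\le t\}.$$

Both $n_m(t)$ and $\lambda_t(s)$ are nondecreasing in the level. For the former, use the injection $\boldsymbol\kappa\mapsto\boldsymbol\kappa+\mathbf e_1$ in Theorem 2.

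By (10) in Appendix B, the strong law for $U$-statistics [17], and (6) with $M=d$, almost surely

$$N^{-d}\sum_{aN\le m<bN}n_m(t)\longrightarrow\int_a^b\lambda_t(s)\,ds$$

for all rational $0<a<b<p_0$. Apply this to short intervals on either side of $p$. Monotonicity gives $N^{1-d}n_{\lfloor pN\rfloor}(t)\to\lambda_t(p)$ at every continuity point $p$ of $\lambda_t$. Excluding the discontinuities for all rational $t$ removes countably many $p$. Dividing by the count in Lemma 1 and using Property 2 completes the proof. ∎

## V. Examples and Discussions

### A. Constraints Linear in the Decision

Let $\mathcal W=\mathbb R^d$, let $h=\mathbf c^T\mathbf w$ with $\mathbf c\neq\mathbf0$, and let $\mathbf A(\mathbf w)=\mathbf A_0+\sum_lw_l\mathbf A_l$ with $\mathbf A_0,\dots,\mathbf A_d$ linearly independent. This is the case in which the O-step of [1] is directly a semidefinite program. Write $\mathbf a(\mathbf x)=\nabla_{\mathbf w}g$. Suppose that $\mathbf x$ has a density, that some nonzero combination of $\mathbf A_1,\dots,\mathbf A_d$ is negative semidefinite, and that

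$$p_0\triangleq\inf_{\mathbf c^T\mathbf v<0}\Pr\{\mathbf a(\mathbf x)^T\mathbf v>0\}>0 .$$

Moving far along the negative semidefinite direction satisfies any finite sample, almost surely. Nonzero polynomials vanish with probability zero. Hence $\Pr\{g(\mathbf w,\mathbf x)=0\}=0$, and $\mathbf c$ is almost surely outside the span of any $d-1$ vectors $\mathbf a(\mathbf x_i)$. By linear programming duality, every bounded program then has $d$ independent active constraints with positive multipliers. This gives uniqueness and full support.

An unbounded set $I$ admits $\mathbf v$ with $\mathbf c^T\mathbf v<0$ and $\mathbf a(\mathbf x_i)^T\mathbf v\le0$ for all $i\in I$. The uniform law of large numbers for half-spaces therefore gives Assumption 2. Theorems 2, 4 and 5 all apply, whether or not $g$ is definite.

### B. Equalizer Design Under Quantization Error

Fix a precoder $\mathbf G\neq\mathbf0$, and let the channel $\mathbf H$ be uniform in a ball, as in [1]. Minimize $\varepsilon$ over $(\mathbf F,\varepsilon)$ under a chance constraint on the mean squared error (MSE), with

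$$g=\|\mathbf F\mathbf H\mathbf G-\mathbf D\|_F^2+\operatorname{Tr}(\mathbf F\mathbf R\mathbf F^H)-\varepsilon,\qquad\mathbf R\succ0 .$$

Suppose some equalizer achieves an MSE of at most $\varepsilon_0<\|\mathbf D\|_F^2$ on the whole ball, and take $\mathcal W=\{\varepsilon\le\varepsilon_0\}$. Strong convexity in $\mathbf F$ gives unique minimizers. On $\mathcal W$, $g$ is a nonzero polynomial in the channel. So Assumptions 1 and 2 hold with $p_0=1$.

For a single-antenna receiver, $d=3$. By (8), with probability at least $1/4$, the scenario design guarantees an MSE level no larger than the best one attainable at half its outage.

### C. Two Closed-Form Cases

For $x\sim\mathcal N(0,1)$, $g=(x-v)^2-t$ and $h=t$, the two budgets are the two tail probabilities. With $\Phi$ the standard normal distribution function,

$$\varphi(\mathbf u)=\tfrac14\big(\Phi^{-1}(1-u_1)+\Phi^{-1}(1-u_2)\big)^2 .$$

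At $p=0.1$ the optimum is $2.706$. In the large-sample limit, half of the local minima exceed it by more than 6%, and a tenth exceed it by more than 39%.

For sharpness, take $\mathcal W=\mathbb R_+^d$ and $g=b-\mathbf a^T\mathbf w$. Let $\mathbf a$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_d\}$, and let $b$ be independent and uniform on $[0,1]$. Let $h=w_1+\eta(w_2+\cdots+w_d)$ with $0<\eta<\alpha$.

A frame with $\nu<1/d$ constrains every coordinate, and its budgets $u_l=(1-w_l)/d$ have constant density. Given $\nu_M=p<1/d$, the event in (8) is $\sigma_1+\eta(1-\sigma_1)\ge\alpha$, which has probability $((1-\alpha)/(1-\eta))^{d-1}$. Since $\Pr\{\nu_M<1/d\}\to1$ as $M\to\infty$, letting $\eta\to0$ shows that neither (7) nor (8) can be improved.

### D. Scope

Feasibility of the whole sample cannot be omitted. For $d=k=1$, two disjoint intervals give two local minima, whereas Theorem 2 allows one. The guarantees concern random traps and the initialization of Section III-C; they do not determine the trap reached from an arbitrary starting point. The joint precoder and equalizer design of [1] is bilinear and has several chance constraints, and is not covered.

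## VI. Conclusion

In smooth definite problems, set squeezing stops at every boundary point near a nondegenerate optimum. Its stopping points nevertheless have a rigid structure. For regular, fully supported sampled problems, their costs are exactly the strictly monotone functions of an allocation of the violations among $d$ budgets. This yields a sharp bound on the fraction of good local minima and, under Assumptions 1 and 2, a sharp distribution-free comparison between the cost and the outage of a scenario solution.

## Appendix A: Proof of Theorem 1

Near $\mathbf w^\star$, the set $\mathcal S(\mathbf w)=\{\mathbf x:g(\mathbf w,\mathbf x)=q(\mathbf w)\}$ is an ellipsoidal surface depending continuously on $\mathbf w$. Mapping its interior to the unit ball and applying the implicit function theorem shows that $q$ is $C^2$. Differentiating the P-step equation shows that $\nabla q$ is an average of $\nabla_{\mathbf w}g$ over $\mathcal S(\mathbf w)$ with positive weights. Put $s=-q$, so that feasibility means $s\ge0$.

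*Length of a step.* Suppose a unit vector $\mathbf v$ has $\nabla_{\mathbf w}g^T\mathbf v\le0$ on all of $\mathcal S(\mathbf w^\star)$. The spanning condition gives $\nabla q^T\mathbf v<0$, and hence $\nabla h^T\mathbf v>0$.

By compactness, there are $\gamma,t_0>0$ such that, for every $\mathbf w$ near $\mathbf w^\star$ and every unit $\mathbf v$, one of the following holds:

- $\nabla h(\mathbf w)^T\mathbf v>0$; or
- some $\mathbf x\in\mathcal S(\mathbf w)$ has $g(\mathbf w+t\mathbf v,\mathbf x)\ge-s(\mathbf w)+\gamma t$ for $0\le t\le t_0$.

In the first case, $h$ increases along the whole ray. In the second case, if $s(\mathbf w)<\gamma t_0$, convexity of the O-step feasible set excludes every $t>s(\mathbf w)/\gamma$. The O-step therefore has a solution, and

$$\|\mathbf w_{i+1}-\mathbf w_i\|\le s(\mathbf w_i)/\gamma .$$

In particular, nearby points with $s=0$ are traps.

*Total movement.* The squeezed sets are uniformly bounded, so $g(\cdot,\mathbf x)$ is locally Lipschitz, uniformly over them. The O-step feasible set thus contains a ball about $\mathbf w_i$ with radius proportional to $s(\mathbf w_i)$. Since $\nabla h(\mathbf w^\star)\ne\mathbf0$, we get $h(\mathbf w_i)-h(\mathbf w_{i+1})\ge\gamma's(\mathbf w_i)$ for some $\gamma'>0$.

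With $\boldsymbol\delta=\mathbf w-\mathbf w^\star$, Taylor's formula for $h+\lambda q$ gives

$$\Delta(\mathbf w)=\lambda s(\mathbf w)+\tfrac12\boldsymbol\delta^T\mathbf Q\boldsymbol\delta+o(\|\boldsymbol\delta\|^2). \tag{9}$$

The component of $\boldsymbol\delta$ along $\nabla q(\mathbf w^\star)$ is $O(s+\|\boldsymbol\delta\|^2)$. Hence, for nearby feasible points, $\Delta$ is at least a positive multiple of $s+\|\boldsymbol\delta\|^2$.

Summing the step bounds, the path has length at most $\Delta(\mathbf w_0)/(\gamma\gamma')$ for as long as it stays near $\mathbf w^\star$. By induction it always does, provided $\mathbf w_0$ is close enough. So the iterates converge, and $s(\mathbf w_\infty)=0$.

Since $\|\boldsymbol\delta_0\|^2=O(\Delta(\mathbf w_0))$ and $\|\boldsymbol\delta_\infty-\boldsymbol\delta_0\|=O(\Delta(\mathbf w_0))$, the quadratic term in (9) changes by $o(\Delta(\mathbf w_0))$. This proves the expansion in the theorem.

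*Limit law.* Use $s$ and the tangential component $\mathbf z\in\mathbb R^{d-1}$ of $\boldsymbol\delta$ as coordinates, and rescale them by $\epsilon$ and $\sqrt\epsilon$. By (9), the initial law tends to the uniform law on $\{s\ge0:\ a+b\le1\}$, where $a=\lambda s$ and $b=\frac12\mathbf z^T\mathbf Q\mathbf z$. The density of $(a,b)$ is proportional to $b^{(d-3)/2}$. Hence $a/(a+b)$ has the $\mathrm{Beta}(1,(d-1)/2)$ law.

## Appendix B: Proof of Theorem 4

Given a frame $E$, its level among $N$ samples is binomial with parameters $N-d$ and $\nu(E)$. Hoeffding's inequality, a union bound over at most $N^d$ frames, and the Borel–Cantelli lemma give

$$\max_{E\subseteq[N]}\big|\,|Z(E)|/N-\nu(E)\big|\to0\quad\text{almost surely}. \tag{10}$$

The sets $\{\mathbf x:g(\mathbf w,\mathbf x)>0\}$ are positivity sets of quadratic polynomials, and so form a Vapnik–Chervonenkis class. Empirical outages therefore converge to $\pi(\mathbf w)$ uniformly in $\mathbf w$, almost surely.

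Finally, by the strong law for $U$-statistics [17], almost surely

$$N^{-d}\sum_{E\subseteq[N]}\psi\big(\nu(E),h(\mathbf w(E))\big)\to\frac1{d!}\,\mathbb E\big[\psi(\nu_d,h(\hat{\mathbf w}_d));\,[d]\text{ bounded}\big], \tag{11}$$

where the sum is over frames. By separability, this holds simultaneously for all continuous $\psi$ with compact support in $[0,p_0)\times[-\infty,\infty]$.

Fix one realization that has these properties, is regular, and admits admissible integers $k_N$ with $k_N/N\to p_0$. Let $c_N$ be the cost function of Theorem 2, and set $\varphi_N(\mathbf u)=c_N(\lfloor N\mathbf u\rfloor)$. For each $\mathbf u\in\mathcal U$, this is defined for all large $N$.

Pass to a subsequence along which $\varphi_N$ converges in $[-\infty,\infty]$ at every rational point of $\mathcal U$, and define

$$\varphi(\mathbf u)=\sup\big\{\lim\varphi_N(\mathbf u'):\ \mathbf u'\in\mathcal U\text{ rational},\ \mathbf u'>\mathbf u\big\}.$$

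This function is nonincreasing. Writing $\mathbf1$ for the all-ones vector, for small $t>0$ we have

$$\varphi(\mathbf u)\le\liminf\varphi_N(\mathbf u)\le\limsup\varphi_N(\mathbf u)\le\varphi(\mathbf u-t\mathbf1).$$

On each line parallel to $\mathbf1$, the function $\varphi$ has at most countably many jumps. By Fubini's theorem, $\varphi_N\to\varphi$ almost everywhere.

By (10) and Theorem 2, the left side of (11) equals

$$N^{-d}\sum_{|\boldsymbol\kappa|\le k_N}\psi\big(|\boldsymbol\kappa|/N,c_N(\boldsymbol\kappa)\big)+o(1).$$

By dominated convergence, this tends to $\int_{\mathcal U}\psi(|\mathbf u|,\varphi(\mathbf u))\,d\mathbf u$ along the subsequence. The test functions determine the measure, so (6) holds for $M=d$. Since costs are finite, $\varphi$ is finite almost everywhere, and by monotonicity it is finite everywhere on $\mathcal U$.

For $M>d$, Property 3 shows that $[M]$ is bounded exactly when some frame in it has no conflict in $[M]$, and that this frame is unique. There are $\binom Md$ candidates. Given a candidate frame, it has no conflict with probability $(1-\nu)^{M-d}$. This proves (a).

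For (b), let $\mathbf w$ violate $j_N$ samples, so that $j_N/N\to\pi(\mathbf w)$. Theorem 2 provides $\boldsymbol\kappa_N$ with $|\boldsymbol\kappa_N|=j_N$ and $c_N(\boldsymbol\kappa_N)\le h(\mathbf w)$. Along a further subsequence, $\boldsymbol\kappa_N/N\to\mathbf u^\circ$ with $|\mathbf u^\circ|=\pi(\mathbf w)$.

For every rational $\mathbf u'\in\mathcal U$ with $\mathbf u'>\mathbf u^\circ$, eventually $\lfloor N\mathbf u'\rfloor\ge\boldsymbol\kappa_N$. Hence $\lim\varphi_N(\mathbf u')\le h(\mathbf w)$, and (b) follows from the definition of $\varphi$.
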